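# Consistency of partial least squares regression under an arbitrary predictor covariance

Claude

*Autonomous unpublished manuscript*

**Summary.** Chun and Keleş showed that, in a factor model with bounded eigenvalues, the partial least squares estimator is consistent when $p/n\to0$ and inconsistent when $p/n$ has a positive limit. Later work has supplied sufficient conditions for consistency in other models. We give a necessary and sufficient condition that covers every Gaussian linear model with a bounded signal-to-noise ratio and every fixed number of components. The dimension, the spectrum of the predictor covariance and the direction of the coefficient vector are unrestricted. When there are $K$ separated relevant components, of any strengths, the condition reduces to $p_{\rm eff}/n\to0$ for an effective dimension given in closed form. We also characterize when consistency can be achieved by selecting among the first $k$ estimators.

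*Keywords*: Conjugate gradients; Consistency; Divided differences; Factor models; High dimensional regression; Partial least squares

## 1. Introduction

Partial least squares (PLS) regression is routinely applied to spectroscopic, genomic and economic data in which the number of predictors $p$ is comparable with the sample size $n$, or far exceeds it. Its consistency for fixed $p$ was established by Naik and Tsai (2000). Chun and Keleş (2010) allowed $p$ to grow. Their theorem 1 concerns Gaussian predictors from a factor model with bounded factor strengths and white noise, and a coefficient vector in the span of $K$ eigenvectors of the predictor covariance. It states that the $K$-component estimator is consistent if $p/n\to0$ and inconsistent if $p/n$ has a positive limit.

In that model all the eigenvalues have the same order. In applications,

(a) most eigenvalues may be much smaller than those that carry the signal and

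(b) some irrelevant eigenvalues may be much larger.

The first feature helps PLS and the second harms it. Neither is reflected in $p/n$.

Subsequent theory has mainly provided upper bounds. Cook and Forzani (2018, 2019) showed that PLS can predict well with $p\gg n$ when many predictors are informative, and Basa *et al.* (2024) derived a limiting distribution for one component. Castelli *et al.* (2024) gave non-asymptotic prediction bounds. Finocchio and Krivobokova (2023) and Lin *et al.* (2026) bounded the estimation error under stability conditions on the population Krylov space. Blanchard and Krämer (2009) and Hucker and Reiß (2024) studied data-dependent stopping. For $p$ proportional to $n$, Ding and Trogdon (2022) analysed the underlying conjugate gradient iteration, and Lu *et al.* (2026) showed that PLS need not attain the best risk in its own Krylov space. To our knowledge, no earlier result determines, for a general covariance, exactly when the estimator is consistent.

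We answer this question for any fixed number of components. We assume no factor structure, no bound on the eigenvalues and no stability of the Krylov space. The proof uses an exact recursion for the PLS algorithm, together with a determinant identity that solves the recursion up to constants depending only on the number of components.

Section 2 defines the criterion and states the main results. Section 3 evaluates the criterion in three settings, the first of which contains that of Chun and Keleş. Section 4 discusses the scope of the results, and Appendix A contains the proofs.

## 2. Partial least squares regression

### 2.1. Description of the model and the estimator

The quantities $p$, $\Sigma$, $\beta$ and $\sigma$ may all depend on $n$.

*Assumption 1.* The rows of $X\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Also $Y=X\beta+\sigma f$, where $\beta\ne0$ and $f\sim N(0,I_n)$ is independent of $X$.

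*Assumption 2.* There is a constant $C_0$ such that $\beta^{\rm T}\Sigma\beta\le C_0\sigma^2$.

Assumption 2 says that the population $R^2$ stays away from 1. We rescale $Y$ so that $\|\beta\|=1$. All errors are therefore relative errors, which makes no difference when $\|\beta\|$ is bounded away from 0 and $\infty$.

Put $S=X^{\rm T}X/n$ and $s=X^{\rm T}Y/n$. The PLS estimator with $k$ components is (Helland, 1990)

$$\hat\beta_k=\arg\min_{v\in\mathcal K_k}\|Y-Xv\|,\qquad \mathcal K_k={\rm span}(s,Ss,\ldots,S^{k-1}s).\tag{1}$$

Throughout, $k$ is fixed and $p\ge k$. The second restriction loses nothing, since $\hat\beta_k=\hat\beta_p$ for $k>p$.

### 2.2. A deterministic criterion

Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\Sigma$, let $\beta_i$ be the coordinates of $\beta$ in an eigenbasis and put $w_i=\lambda_i\beta_i^2$. We treat the noise as a further component, with $\lambda_0=0$ and $w_0=\sigma^2$.

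For $I\subset\{0,\ldots,p\}$ write $\lambda_I=\prod_{i\in I}\lambda_i$. For non-empty $I$ and a function $\varphi$ that is analytic near $[0,\infty)$, let

$$\varphi[I]=\frac1{2\pi{\rm i}}\oint\frac{\varphi(z)\,{\rm d}z}{\prod_{i\in I}(z-\lambda_i)}$$

be the divided difference of $\varphi$ at the points $\lambda_i$, $i\in I$, which need not be distinct. Define two quadratic forms:

$$Q(\varphi)=\sum_{I\neq\emptyset}n^{1-|I|}\varphi[I]^2\sum_{i\in I}w_i\lambda_{I\setminus i}^2,\tag{2}$$

$$Q^-(\varphi)=\sum_i\frac{w_i\varphi(\lambda_i)^2}{\lambda_i}+\sum_{|I|\ge2}n^{1-|I|}\varphi[I]^2\sum_{i,l\in I,\ i\ne l}w_i\lambda_l\lambda^2_{I\setminus\{i,l\}}.\tag{3}$$

In the first sum of equation (3), the term $i=0$ is 0 if $\varphi(0)=0$ and is $\infty$ otherwise. The singletons in equation (2) give $\sum_iw_i\varphi(\lambda_i)^2$, which is the criterion of population PLS. The larger sets account for the coupling of different eigenvectors by sampling error.

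Let $M_j$ and $M_j^-$ be the minima of $Q$ and $Q^-$ over monic polynomials of degree $j$. They are positive for $j\le p$, as a set $I\ni0$ of size $j+1$ shows. Let $B$ be the $(k+1)\times k$ matrix whose only non-zero entries are

$$B_{jj}=(M_j^-/M_{j-1})^{1/2},\qquad B_{j+1,j}=(M_j/M_j^-)^{1/2},\qquad j=1,\ldots,k,\tag{4}$$

and let $\theta_k$ be the smallest eigenvalue of $B^{\rm T}B$. Lemma 3 in Appendix A shows that $\theta_k$ is the order of the smallest sample variance of a unit direction in $\mathcal K_k$.

For $\theta>0$ put $h(t)=1/(t+\theta)$ and

$$b(\theta)=\theta\beta^{\rm T}h(\Sigma)\beta,\qquad v(\theta)=\frac{\sigma^2}n{\rm tr}\{\Sigma h(\Sigma)^2\},\qquad d(\theta)=\frac1n{\rm tr}\{\Sigma h(\Sigma)\}.\tag{5}$$

These measure the bias, the variance and the degrees of freedom per observation of ridge regression with penalty $\theta$. The error in approximating the ridge residual filter $\theta h$ by a polynomial is

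$$A_k(\theta)=\min_{\deg P\le k}Q(\theta h-P).\tag{6}$$

Finally, put $\Psi_k(\theta)=b(\theta)+v(\theta)+d(\theta)+A_k(\theta)/\theta$ and

$$\Delta_k=\inf_{0<\theta\le\theta_k}\Psi_k(\theta),\qquad\Delta_k^*=\inf_{\theta>0}\Psi_k(\theta).\tag{7}$$

Both numbers are determined by $n$, the $\lambda_i$ and the $w_i$, through least squares problems in at most $k+1$ unknowns and a one-dimensional minimization.

### 2.3. A necessary and sufficient condition for consistency

*Theorem 1.* Under assumptions 1 and 2,

(a) if $\Delta_k\to0$, then $\|\hat\beta_k-\beta\|^2=O_p(\Delta_k)$ and

(b) if $\liminf\Delta_k>0$, then for every $\varepsilon>0$ there is a $\delta>0$ such that $P(\|\hat\beta_k-\beta\|>\delta)\ge1-\varepsilon$ for all large $n$.

Both parts apply along subsequences. Hence $\hat\beta_k$ is consistent if and only if $\Delta_k\to0$.

Theorem 1 identifies three requirements. Ridge regression must succeed at some penalty $\theta$. Its filter must be well approximated, in the form $Q$, by a polynomial of degree $k$. Lastly, the $k$ components must not reach directions whose variance is of smaller order than $\theta$. The third requirement disappears if we may stop early.

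*Theorem 2.* Under assumptions 1 and 2, the following statements are equivalent:

(a) $\Delta_k^*\to0$;

(b) $\min_{j\le k}\Delta_j\to0$;

(c) $\hat\beta_{\hat\jmath}$ is consistent for some $\hat\jmath\in\{1,\ldots,k\}$, which may depend on the data and on the true parameters.

In particular, when statement (a) fails, no rule for choosing among the first $k$ estimators gives consistency. This includes cross-validation.

## 3. Explicit thresholds

### 3.1. Eigenvalues of a common order

*Corollary 1.* Suppose that assumption 1 holds and that $\sigma$ and the eigenvalues of $\Sigma$ are bounded away from 0 and $\infty$. Then $\hat\beta_k$ is consistent if and only if

$$p/n\to0\qquad\text{and}\qquad\min_{\deg r\le k,\ r(0)=1}\|r(\Sigma)\beta\|\to0.$$

The model of Chun and Keleş (2010), with $\|\beta\|$ bounded away from 0 and $\infty$, satisfies these hypotheses. In that model the minimum is 0 for all $k\ge K$. Corollary 1 and theorem 1(b) therefore contain their theorem 1.

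### 3.2. Relevant components of arbitrary strengths

The following is a scale-free asymptotic form of the condition of Helland and Almøy (1994).

*Condition 1.* For a fixed $K$, the vector $\beta$ lies in the span of $K$ eigenvectors of $\Sigma$, with eigenvalues $\lambda_1<\cdots<\lambda_K$. For a constant $c>0$, we have $\lambda_{j+1}\ge(1+c)\lambda_j$ for $j<K$ and $\lambda_j\beta_j^2\ge c\sigma^2$ for $j\le K$.

Thus each relevant component explains a non-vanishing share of the variance of the response. The relevant eigenvalues may have different orders. The remaining eigenvalues $\lambda_{K+1},\ldots,\lambda_p$ are arbitrary and may equal or exceed them.

*Theorem 3.* Under assumptions 1 and 2 and condition 1, $\hat\beta_K$ is consistent if and only if $p_{\rm eff}/n\to0$, where

$$p_{\rm eff}=\sum_{i=K+1}^p\Big\{\prod_{j=1}^K\Big(1+\frac{\lambda_i}{\lambda_j}\Big)^2-1\Big\}.\tag{8}$$

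The condition $p/n\to0$ is therefore neither necessary nor sufficient. If $\lambda_1\asymp p^a$ with $0<a<1$ and the irrelevant eigenvalues have order 1, the exact requirement is $p^{1-a}=o(n)$. If instead the relevant eigenvalues have order 1 and there is a single irrelevant eigenvalue $L$, so that $p=K+1$ is fixed, the exact requirement is $L=o(n^{1/(2K)})$.

For $K=1$, expression (8) combines two trace ratios of the kind that appear in the sufficient conditions of Cook and Forzani (2018). Theorem 3 shows that both must vanish.

### 3.3. The effect of additional components

*Corollary 2.* Let assumption 1 hold with $\Sigma={\rm diag}(1,LI_m)$, $\beta=(1,0,\ldots,0)^{\rm T}$ and $\sigma=1$, where $L\ge2$ and $m\ge k$. Then $\hat\beta_k$ is consistent if and only if $L^2(m/n)^k\to0$.

Here population PLS is exact with one component. Even so, when $L\to\infty$ each further component relaxes the threshold, which is $m=o(nL^{-2/k})$. The threshold comes from the sets of size $k+1$ in equation (2), so the higher order terms of $Q$ cannot be omitted.

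Additional components can also destroy consistency; Ahn and Bae (2022) found a related effect in forecasting. Take $\Sigma={\rm diag}(1,1/n)$, $\beta=(1,0)^{\rm T}$ and $\sigma=1$. Then $\hat\beta_1$ is consistent by theorem 3. However, $\hat\beta_2$ is the ordinary least squares estimator, whose second coordinate is asymptotically $N(0,1)$. Hence the restriction $\theta\le\theta_k$ is needed in theorem 1.

## 4. Discussion

For Gaussian regression with a bounded signal-to-noise ratio, theorem 1 settles the consistency of PLS with any fixed number of components. The rule $p/n\to0$ belongs to the special case in which all the eigenvalues have the same order. More generally, expression (8) shows that an irrelevant direction of small variance is discounted linearly, whereas one of very large variance is charged the $2K$th power of that variance. This suggests that a few strong irrelevant factors can matter more than many weak noise variables.

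The results concern estimation with a univariate response, and we have not extended the multivariate theorem of Chun and Keleş (2010). The proofs use normality, and their constants depend on $k$. We do not claim that the rate in theorem 1(a) is sharp. Non-Gaussian designs, a growing number of components and the regime $R^2\to1$ are not covered.

## Appendix A: Proofs of the theorems

We write $U\asymp_pV$ if, for each $\varepsilon>0$, there is a $C$ such that $P(V/C\le U\le CV)\ge1-\varepsilon$ for all large $n$. We use three known facts, in which $C$ is universal.

(F1) If $F\ge0$ is a non-zero polynomial of degree at most $D$ in Gaussian variables, then $P(F\le\varepsilon EF)\le CD\varepsilon^{1/D}$ (Carbery and Wright, 2001). With Markov's inequality this gives $F\asymp_pEF$ for bounded $D$.

(F2) The sample covariance $\hat\Gamma$ of $m$ independent $N(0,\Gamma)$ vectors satisfies $E\|\hat\Gamma-\Gamma\|\le C\{(\|\Gamma\|\,{\rm tr}\,\Gamma/m)^{1/2}+{\rm tr}\,\Gamma/m\}$ (Koltchinskii and Lounici, 2017).

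(F3) If $Z$ is a standard Gaussian matrix with $n$ rows and $0\preceq\Gamma\preceq I$, then $\|Z\Gamma Z^{\rm T}-({\rm tr}\,\Gamma)I\|\le C\{n+(n\,{\rm tr}\,\Gamma)^{1/2}\}$ with probability at least $1-2{\rm e}^{-n}$. This is Bernstein's inequality applied on a net of the sphere, as in Bartlett *et al.* (2020).

Work in an eigenbasis of $\Sigma$. Put $Z=(f,X\Sigma^{-1/2})$, $\Lambda={\rm diag}(\lambda_0,\ldots,\lambda_p)$ and $\gamma=(\sigma,\lambda_1^{1/2}\beta_1,\ldots,\lambda_p^{1/2}\beta_p)^{\rm T}$. Then $Z$ is standard Gaussian, $Y=Z\gamma$ and $G:=XX^{\rm T}/n=Z\Lambda Z^{\rm T}/n$.

For any $\Lambda\succeq0$ and any $\gamma$, define $Q_{\Lambda,\gamma}$ and $Q^-_{\Lambda,\gamma}$ by equations (2) and (3), using the eigenvalues of $\Lambda$ and the weights $w_i=\gamma_i^2$. In an orthonormal basis that starts with a unit vector $e$, write

$$\Lambda=\begin{pmatrix}a&x^{\rm T}\\x&\Lambda'\end{pmatrix},\qquad\text{and put}\qquad\tilde\varphi(t)=\sum_ie_i^2\,\frac{\varphi(t)-\varphi(\lambda_i)}{t-\lambda_i},$$

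where the $e_i$ are coordinates in an eigenbasis of $\Lambda$. The linear map $\varphi\mapsto\tilde\varphi$ annihilates constants, sends the monic polynomials of degree $j$ onto those of degree $j-1$ and sends $h$ to $-\{e^{\rm T}h(\Lambda)e\}h$. With $m(z)=e^{\rm T}(z-\Lambda)^{-1}e$, for any points $t_1,\ldots,t_j\ge0$, $j\ge1$,

$$\oint\frac{\varphi(z)m(z)\,{\rm d}z}{\prod_l(z-t_l)}=\oint\frac{\tilde\varphi(z)\,{\rm d}z}{\prod_l(z-t_l)}.\tag{9}$$

Since $(z-\Lambda)^{-1}e=m(z)(1,(z-\Lambda')^{-1}x)$, it follows that

$$\varphi(\Lambda)e=(e^{\rm T}\varphi(\Lambda)e,\ \tilde\varphi(\Lambda')x).\tag{10}$$

We begin with four lemmas. The first is the key step.

*Lemma 1.* Let $e=\gamma/\|\gamma\|$ and suppose that $\Lambda'$ is positive definite. Let $c\in[\frac12,2]$, let $g$ be standard Gaussian and put $\gamma'=\|\gamma\|(cx+\Lambda'g/\sqrt n)$. Then, simultaneously for all polynomials $\varphi$ of degree at most $k$,

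$$Q_{\Lambda',\gamma'}(\tilde\varphi)\asymp_p\min_{\alpha\in\mathbb R}Q_{\Lambda,\gamma}(\varphi+\alpha),\qquad Q^-_{\Lambda',\gamma'}(\tilde\varphi)\asymp_p\min_{\alpha\in\mathbb R}Q^-_{\Lambda,\gamma}(\varphi+\alpha).$$

If ${\rm tr}\{\Lambda h(\Lambda)\}\le n$, the first relation holds simultaneously on the span of $h$ and these polynomials. The constants depend only on $k$ and $\varepsilon$.

*Proof.* By homogeneity take $\gamma=e$.

*Step 1: an identity.* For a parameter $\eta$ put $\kappa_l=(\lambda_l^2+\eta\lambda_l)/n$, $\kappa_I=\prod_{l\in I}\kappa_l$ and

$$Q^\eta_{\Lambda,e}(\varphi)=\sum_{I\ne\emptyset}\varphi[I]^2\sum_{i\in I}e_i^2\kappa_{I\setminus i},\qquad N^\eta_\Lambda(\varphi)=\sum_{I\ne\emptyset}\varphi[I]^2\kappa_I.$$

Then $Q=Q^0$, and the second sum in equation (3) is the coefficient of $\eta$ in $Q^\eta$. We claim that

$$Q^\eta_{\Lambda,e}(\varphi)=\{e^{\rm T}\varphi(\Lambda)e\}^2+(1+1/n)Q^\eta_{\Lambda',x}(\tilde\varphi)+N^\eta_{\Lambda'}(\tilde\varphi).\tag{11}$$

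Let $H(\Lambda)=(z-\Lambda)(z'-\Lambda)+(\Lambda^2+\eta\Lambda)/n$, $\chi_\Lambda=\det(z-\Lambda)\det(z'-\Lambda)$ and $R_I=\prod_{l\in I}\{(z-\lambda_l)(z'-\lambda_l)\}^{-1}$. Expansion in an eigenbasis gives

$$\frac{e^{\rm T}{\rm adj}\{H(\Lambda)\}e}{\chi_\Lambda}=\sum_{I\neq\emptyset}R_I\sum_{i\in I}e_i^2\kappa_{I\setminus i},\qquad\frac{\det H(\Lambda)}{\chi_\Lambda}=1+\sum_{I\ne\emptyset}R_I\kappa_I.$$

In particular, the forms do not depend on the choice of eigenbasis. The first numerator is the determinant of the lower right block of $H(\Lambda)$, and that block is $H(\Lambda')+(1+1/n)xx^{\rm T}$. The numerator therefore equals

$$\det H(\Lambda')+(1+1/n)\,x^{\rm T}{\rm adj}\{H(\Lambda')\}x.$$

Also $\chi_{\Lambda'}/\chi_\Lambda=m(z)m(z')$. Multiplying by $\varphi(z)\varphi(z')$, integrating in both variables and using equation (9) proves equation (11).

*Step 2: the minima.* Let $N$ and $\dot N$ be the coefficients of $\eta^0$ and $\eta^1$ in $N^\eta_{\Lambda'}(\tilde\varphi)$. By equation (11), $\min_\alpha Q_{\Lambda,e}(\varphi+\alpha)$ is within a factor 2 of $Q_{\Lambda',x}(\tilde\varphi)+N$.

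The first sum in equation (3) is $\sup_y\{2y^{\rm T}\varphi(\Lambda)e-y^{\rm T}\Lambda y\}$. Adding $\alpha$ to $\varphi$ changes only the first coordinate in equation (10). The minimum of this sum over $\alpha$ is thus $\|\Lambda'^{-1/2}\tilde\varphi(\Lambda')x\|^2$, attained when the vector in equation (10) is $\Lambda(0,\Lambda'^{-1}\tilde\varphi(\Lambda')x)$. The second sum does not depend on $\alpha$. Taking the coefficient of $\eta$ in equation (11), we find that $\min_\alpha Q^-_{\Lambda,e}(\varphi+\alpha)$ is within a factor 2 of $Q^-_{\Lambda',x}(\tilde\varphi)+\dot N$.

*Step 3: the expectations.* In an eigenbasis of $\Lambda'$ we have $E\gamma_i'^2=c^2x_i^2+\lambda_i'^2/n$. Hence $EQ_{\Lambda',\gamma'}(\tilde\varphi)$ is $c^2Q_{\Lambda',x}(\tilde\varphi)$ plus the sum $N$ with its $I$th term multiplied by $|I|$. Likewise $EQ^-_{\Lambda',\gamma'}(\tilde\varphi)$ is $c^2Q^-_{\Lambda',x}(\tilde\varphi)$ plus the sum $\dot N$ with its $I$th term multiplied by $\max(1,|I|-1)$.

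For polynomials only $|I|\le k$ contributes, so the multipliers lie between 1 and $k$. Suppose that $\varphi$ also contains a multiple of $h$. For $j>k$, the terms of $N$ with $|I|=j$ then add up to a fixed multiple of $s_j$, the $j$th elementary symmetric function of the numbers $\lambda_l'^2h(\lambda_l')^2/n$. Interlacing gives $s_1\le1$, so $js_j\le s_{j-1}$ and $\sum_{j>k}js_j\le(k+2)\sum_{j>k}s_j$. In every case the expectations are within constant factors of the minima in step 2.

*Step 4: the fluctuations.* Either random form is $\sum_i\gamma_i'^2L_i$, for deterministic non-negative forms $L_i$ on a space of dimension at most $k+1$. Factor out the kernel of its expectation, and choose a basis in which the expectation is the identity. Markov's inequality for the trace gives the upper bound.

For the lower bound, let $L$ be the sum of $(E\gamma_i'^2)L_i$ over those $i$ for which $\gamma_i'^2<\delta E\gamma_i'^2$. By (F1), $E\,{\rm tr}\,L\le C(k+1)\sqrt\delta$. When ${\rm tr}\,L\le\frac12$, the random form is at least $\delta/2$ times the identity. ∎

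*Lemma 2.* Let $Z$ be standard Gaussian with $n-j$ rows, $0\le j\le k+1$. Put $W=Z^{\rm T}Z/n$ and $G=Z\Lambda Z^{\rm T}/n$, and suppose that ${\rm tr}\{\Lambda h(\Lambda)\}/n\le d_n\to0$. Then $\Lambda^{1/2}W\Lambda^{1/2}+\theta\succeq(\Lambda+\theta)/2$ with probability tending to 1. Moreover, for any deterministic matrix $F$,

$$n^{-1}{\rm tr}\{F^{\rm T}Z^{\rm T}h(G)^aZF\}=\{1+o_p(1)\}\,{\rm tr}\{F^{\rm T}h(\Lambda)^aF\},\qquad a=1,2.$$

The rates depend only on $k$, $n$ and $d_n$.

*Proof.* The first claim is (F2) for $\Gamma=\Lambda h(\Lambda)$. For a column $\gamma$ of $F$, put $y=h(\Lambda)\gamma$ and

$$\rho=(\Lambda^{1/2}W\Lambda^{1/2}+\theta)^{-1/2}\Lambda^{1/2}(W-I)y.$$

On the event in the first claim, $\|\rho\|^2\le2\|\Gamma^{1/2}(W-I)y\|^2$. Also $E\|\Gamma^{1/2}(W-I)y\|^2\le(2d_n+j^2/n^2)\|y\|^2$.

Consider the ridge criterion $\|Z\gamma-Z\Lambda^{1/2}v\|^2/n+\theta\|v\|^2$. Its minimum is $\theta\gamma^{\rm T}Z^{\rm T}h(G)Z\gamma/n$, with residual $\theta h(G)Z\gamma$. At $v=\Lambda^{1/2}y$ the residual is $\theta Zy$ and the gradient is $-2\theta\Lambda^{1/2}(W-I)y$, so the criterion exceeds its minimum by $\theta^2\|\rho\|^2$. This excess is at least $1/n$ times the squared distance between the two residuals. Therefore

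$$\gamma^{\rm T}Z^{\rm T}h(G)Z\gamma/n=\theta\|Zy\|^2/n+y^{\rm T}\Lambda y-\theta\|\rho\|^2,\qquad\|h(G)Z\gamma-Zy\|^2/n\le\|\rho\|^2.$$

Sum over the columns. The sum of $\|\rho\|^2$ is $o_p(1)$ times that of $\|y\|^2$. By Chebyshev's inequality, the sum of $\|Zy\|^2/n$ is $1+o_p(1)$ times that of $\|y\|^2$. Both cases follow. ∎

Now return to the regression model, and define

$$\hat\theta_k=\min_{v\in\mathcal K_k,\ \|v\|=1}v^{\rm T}Sv,\qquad\hat A_k(\theta)=\min_{\deg P\le k}\|(\theta h-P)(G)Y\|^2/n.$$

The next proof adapts the bidiagonalization of white Wishart matrices (Silverstein, 1985; Dumitriu and Edelman, 2002) to a general covariance.

*Lemma 3.* Under assumption 1, $\dim\mathcal K_k=k$ almost surely for $n>k$, and $\hat\theta_k\asymp_p\theta_k$. If $d(\theta)\to0$, then also $\hat A_k(\theta)\asymp_pA_k(\theta)$.

*Proof.* Start from $(\Lambda_0,\gamma_0,Z_0)=(\Lambda,\gamma,Z)$. At stage $j$ put $e=\gamma_j/\|\gamma_j\|$ and $u_j=Z_je/\|Z_je\|$. In orthonormal bases that start with $u_j$ and $e$, write

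$$Z_j=\begin{pmatrix}\sqrt n\,c_j&g^{\rm T}\\0&Z_{j+1}\end{pmatrix},\qquad\Lambda_j=\begin{pmatrix}a&x^{\rm T}\\x&\Lambda_{j+1}\end{pmatrix},$$

and put $\gamma_{j+1}=\|\gamma_j\|(c_jx+\Lambda_{j+1}g/\sqrt n)$. By rotational invariance, given the earlier stages, $nc_j^2\sim\chi^2_{n-j}$, both $g$ and $Z_{j+1}$ are standard Gaussian, and the three are independent. In particular $c_j\to1$ in probability.

Since $\sigma>0$, the kernel of $\Lambda$ is not orthogonal to $\gamma$. So $\Lambda_j$ is positive definite for $j\ge1$, and $\gamma_j\ne0$ almost surely for $j\le p$.

Put $\hat M_j=\|\gamma_j\|^2=Q_{\Lambda_j,\gamma_j}(1)$ and, for $j\geq1$, $\hat M_j^-=\gamma_j^{\rm T}\Lambda_j^{-1}\gamma_j=Q^-_{\Lambda_j,\gamma_j}(1)$. Applying lemma 1 conditionally $j$ times to monic polynomials gives $\hat M_j\asymp_pM_j$ and $\hat M_j^-\asymp_pM_j^-$.

Let $G_j=Z_j\Lambda_jZ_j^{\rm T}/n$. Its lower right block is $G_{j+1}$, and its lower left block is

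$$Z_{j+1}\gamma_{j+1}/(\sqrt n\|\gamma_j\|)=c_{j+1}(\hat M_{j+1}/\hat M_j)^{1/2}u_{j+1}.$$

Thus $u_0,\ldots,u_k$, viewed in $\mathbb R^n$, orthonormalize $Y,GY,\ldots,G^kY$. Completing the square shows that the upper left entry of $G_j$ is

$$c_j^2(a-x^{\rm T}\Lambda_{j+1}^{-1}x)+\hat M^-_{j+1}/\hat M_j.$$

The Schur complement in parentheses is 0 for $j=0$, because $\Lambda$ is singular. For $j\ge1$ it is $1/(e^{\rm T}\Lambda_j^{-1}e)=\hat M_j/\hat M_j^-$.

Define $\hat B$ as in expression (4), with entries $(\hat M_j^-/\hat M_{j-1})^{1/2}$ and $c_j(\hat M_j/\hat M_j^-)^{1/2}$. Let $L$ consist of its first $k$ rows, and put $U=(u_0,\ldots,u_{k-1})$. We have shown that $GU=(U,u_k)\hat BL^{\rm T}$. Hence the columns of $V=X^{\rm T}UL^{-\rm T}/\sqrt n$ form an orthonormal basis of $\mathcal K_k$, and $V^{\rm T}SV=\hat B^{\rm T}\hat B$.

As in Demmel and Kahan (1990), $\hat B=D_1BD_2$ for diagonal matrices whose entries are products of ratios of corresponding entries of $\hat B$ and $B$. These ratios are $\asymp_p1$, so $\hat\theta_k\asymp_p\theta_k$.

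For the last claim, let $\hat D_j$ and $D_j$ be the minima of $\|(h-P)(G_j)Z_j\gamma_j\|^2/n$ and $Q_{\Lambda_j,\gamma_j}(h-P)$ over $\deg P\le k-j$, with $P=0$ when $j=k+1$. Equation (10) applied to $(G_j,u_j)$, and lemma 1, give respectively

$$\hat D_j=c_j^2\{u_j^{\rm T}h(G_j)u_j\}^2\hat D_{j+1},\qquad D_j\asymp_p\{e^{\rm T}h(\Lambda_j)e\}^2D_{j+1}.$$

Here interlacing gives ${\rm tr}\{\Lambda_jh(\Lambda_j)\}/n\le d(\theta)$, so lemmas 1 and 2 apply conditionally at every stage. By lemma 2, the ratio of the two multipliers tends to 1, and $\hat D_{k+1}=\{1+o_p(1)\}\|h(\Lambda_{k+1})\gamma_{k+1}\|^2$. Finally, for any pair $(\Lambda,\gamma)$,

$$Q_{\Lambda,\gamma}(h)=\sum_i\gamma_i^2h(\lambda_i)^2\prod_{l\ne i}\{1+\lambda_l^2h(\lambda_l)^2/n\}.$$

At stage $k+1$ the products lie between 1 and ${\rm e}^{d(\theta)}$. So $\hat D_{k+1}\asymp_pD_{k+1}$, both being 0 if $p=k$. The claim follows from $\hat A_k=\theta^2\hat D_0$ and $A_k=\theta^2D_0$. ∎

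We next recall the polynomial description of PLS (Hanke, 1995). Let $\nu$ be the spectral measure defined by $\int\varphi\,{\rm d}\nu=Y^{\rm T}\varphi(G)Y/n$, so that $\int t\varphi\,{\rm d}\nu=s^{\rm T}\varphi(S)s$. Then $\hat\beta_k=q(S)s$, where $r(t)=1-tq(t)$ has degree $k$ and

$$\int r(t)P(t)\,t\,{\rm d}\nu=0\qquad\text{whenever }\deg P<k.\tag{12}$$

The roots of $r$ are the eigenvalues of $V^{\rm T}SV$, so the smallest is $\hat\theta_k$. The roots for successive values of $k$ interlace.

Put $\xi=\sigma X^{\rm T}f/n$, so that $s=S\beta+\xi$. Given a threshold, $\Pi_-$ and $\Pi_+$ denote the spectral projections of $S$ on the eigenvalues up to it and above it. The symbols $\int_-$ and $\int_+$ denote integrals over the same ranges. For any polynomial $q$ and $r=1-tq$,

$$q(S)s-\beta=\Pi_-\{q(S)\xi-r(S)\beta\}+\Pi_+S^{-1}\{\xi-r(S)s\}.\tag{13}$$

If $r$ is any polynomial of degree at most $k$ with $r(0)=1$ and positive roots, then $r(-\theta)\ge1$ and $-trh/r(-\theta)$ has the form $\theta h-P$ with $\deg P\le k$. Hence

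$$\hat A_k(\theta)\le\int(trh)^2{\rm d}\nu\le\frac1\theta\int_-tr^2{\rm d}\nu+\int_+r^2{\rm d}\nu,\qquad A_k(\theta)\le Q(trh).\tag{14}$$

By Jensen's inequality and assumption 2,

$$b(\theta)\ge\theta/(\theta+C_0\sigma^2).\tag{15}$$

*Lemma 4.* Under assumptions 1 and 2, let $\theta=O(\theta_k)$ be deterministic, with $b(\theta)+v(\theta)+d(\theta)\to0$ and $\hat A_k(\theta)=o_p(\theta)$. Then $\|\hat\beta_k-\beta\|^2=O_p(\epsilon)$, where $\epsilon=b(\theta)+v(\theta)+\hat A_k(\theta)/\theta$.

*Proof.* Use the threshold $\theta$. Given $X$, the mean of $\|h(S)\xi\|^2$ is $\hat v(\theta):=\sigma^2{\rm tr}\{Gh(G)^2\}/n$. Lemma 2, with $F=\Lambda^{1/2}$, gives

$$\hat v(\theta)/v(\theta)\to_p1,\qquad{\rm tr}\{Gh(G)\}=o_p(n),\qquad\theta\beta^{\rm T}h(S)\beta=O_p\{b(\theta)\}.$$

Note that $\int_-t\,{\rm d}\nu=\|\Pi_-s\|^2$ and $\int_+h^2{\rm d}\nu=\|\Pi_+h(S)S^{-1/2}s\|^2$. With $s=S\beta+\xi$ we obtain

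$$\|\Pi_-\beta\|^2+\frac{\|\Pi_-\xi\|^2}{\theta^2}+\|\Pi_+S^{-1}\xi\|^2+\frac1{\theta^2}\int_-t\,{\rm d}\nu+\theta\int_+h^2{\rm d}\nu=O_p\{b(\theta)+v(\theta)\}.\tag{16}$$

This bound uses only $d(\theta)\to0$. Since $\theta=O_p(\hat\theta_k)$, both $r$ and $\theta q$ are $O_p(1)$ uniformly on $[0,\theta]$. By equation (13), it remains to prove that $\int_+r^2{\rm d}\nu=O_p(\theta\epsilon)$.

Let $\theta h-P=\theta h\pi$ attain $\hat A_k(\theta)$. Then $\pi$ is a polynomial of degree at most $k+1$ with $\pi(-\theta)=1$, and it is orthogonal in $L^2(h\,{\rm d}\nu)$ to all polynomials of degree at most $k$. The measure $\nu$ has at least $k+1$ support points, because $u_0,\ldots,u_k$ exist. Therefore

$$\pi(t)=\prod_{j=0}^k\frac{t_j-t}{t_j+\theta},\qquad0\le t_0\le\cdots\le t_k.$$

Only $o_p(n)$ eigenvalues of $G$ exceed $\theta$. Conditioning on $X$ thus shows that $\nu([0,\theta])\ge\sigma^2/4$ with probability tending to 1. Also $\theta=o(\sigma^2)$ by inequality (15). If $t_0>2\theta$, then $\theta h\pi\ge3^{-k-1}/2$ on $[0,\theta]$, which is incompatible with $\hat A_k(\theta)=o_p(\theta)$. So, with probability tending to 1, $t_0\le2\theta$ and $P(0)=1-\pi(0)\in[\frac13,1]$.

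On $[0,\theta]$ each factor of $\pi$ is bounded by 1 and has slope at most $1/\theta$ in modulus. As $P=\theta h(1-\pi)$, we have $|P(t)-P(0)r(t)|=O_p(t/\theta)$ there. Equation (12) gives $\int r\{P-P(0)r\}\,{\rm d}\nu=0$, so by bound (16)

$$P(0)\int_+r^2{\rm d}\nu\le O_p(\theta\epsilon)+\Big(\int_+r^2{\rm d}\nu\int_+P^2{\rm d}\nu\Big)^{1/2}.$$

Since $\int_+P^2{\rm d}\nu\le2\theta^2\int_+h^2{\rm d}\nu+2\hat A_k(\theta)=O_p(\theta\epsilon)$, the result follows. ∎

### A.1. Proof of theorem 1

For part (a), choose $\theta\le\theta_k$ with $\Psi_k(\theta)\le2\Delta_k$ and apply lemmas 3 and 4.

For part (b), write $\hat\beta_k=R(R^{\rm T}SR)^{-1}R^{\rm T}s$ with $R=(s,\ldots,S^{k-1}s)$. Then $\|\hat\beta_k-\beta\|^2$ is a ratio of two non-negative polynomials in $Z$, whose degrees are bounded in terms of $k$. By (F1), it is $\asymp_p$ a deterministic sequence. If the conclusion of part (b) fails, that sequence has a subsequence tending to 0, along which $\hat\beta_k$ is consistent.

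It therefore suffices to assume that $\varrho:=\|\hat\beta_k-\beta\|\to_p0$ and to prove that $\Delta_k\to0$. We use the threshold $\hat\theta=\hat\theta_k$ and put $\zeta=\|\Pi_-\xi\|/\hat\theta$. On $[0,\hat\theta]$ we have $0\le r(t)\le1-t/\hat\theta$ and $1\le\hat\theta q(t)\le k$.

*Step 1: the variance.* Following Nemirovskii (1986), take $P=r/(\hat\theta-t)$ in equation (12). We have $\|\Pi_-s\|\le\hat\theta(1+\zeta)$. Since $r(S)s=\xi-S(\hat\beta_k-\beta)$, we also have $\|\Pi_-r(S)s\|\le\hat\theta(\varrho+\zeta)$. Thus

$$\int_+r^2{\rm d}\nu\le\int_+\frac{tr^2}{t-\hat\theta}\,{\rm d}\nu=\int_-\frac{tr^2}{\hat\theta-t}\,{\rm d}\nu\le\frac{s^{\rm T}\Pi_-r(S)s}{\hat\theta}\le\hat\theta(1+\zeta)(\varrho+\zeta).\tag{17}$$

Combining this with the $\Pi_+$-part of equation (13) gives

$$\|(S+\hat\theta)^{-1}\xi\|^2\le\zeta^2+2\varrho^2+2(1+\zeta)(\varrho+\zeta).\tag{18}$$

To control $\zeta$, arrange the eigenvalues $\hat\lambda_i$ of $S$ in increasing order. Choose the eigenvectors, as functions of $X$, so that $\beta$ has non-negative coordinates. Given $X$, the coordinates $\xi_i$ of $\xi$ are independent $N(0,\sigma^2\hat\lambda_i/n)$. Write $\xi_i^-=\max(-\xi_i,0)$. The signs in the $\Pi_-$-part of equation (13) imply that

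$$\sum_{\hat\lambda_i\le\hat\theta}(\xi_i^-)^2\le\hat\theta^2\varrho^2.\tag{19}$$

Fix $C>1$ and $\delta\in(0,1)$, and let $\mathcal E$ be the event $\{1/C\le\hat\theta/\theta_k\le C,\ \varrho<\delta/(2C)\}$. Let $l$ be the first index with $\sum_{i\le l}{\rm var}(\xi_i\mid X)\ge\delta^2\theta_k^2$.

Given $X$, the sum $T=\sum_{i\le l}(\xi_i^-)^2$ satisfies $ET^2\le6(ET)^2$. By the Paley–Zygmund inequality, $T\ge\delta^2\theta_k^2/4$ with conditional probability at least $1/24$. By Markov's inequality, with conditional probability at least $1/48$ this holds together with $\sum_{i<l}\xi_i^2\le48\delta^2\theta_k^2$. If $\mathcal E$ also occurs, inequality (19) forces $\hat\lambda_l>\hat\theta$, and hence $\zeta\le7C\delta$. If no such $l$ exists, Markov's inequality alone gives the same conclusion.

Consequently, whenever $P(\mathcal E^{\rm c}\mid X)\le1/96$, inequality (18) shows that $\|(S+\theta_k)^{-1}\xi\|^2\le C'\delta$ with conditional probability at least $1/96$. Applying (F1) given $X$ then yields $\hat v(\theta_k)\le C''\delta$. Here $C'$ and $C''$ depend only on $C$. Thus

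$$P\{\hat v(\theta_k)>C''\delta\}\le96P(\mathcal E^{\rm c}).$$

By lemma 3 we can make $\limsup P(\mathcal E^{\rm c})$ arbitrarily small by a choice of $C$ that does not depend on $\delta$. Hence $\hat v(\theta_k)\to_p0$. It follows that $\zeta\to_p0$, and by inequality (17)

$$\int_+r^2{\rm d}\nu=o_p(\theta_k),\qquad\int_-tr^2{\rm d}\nu=\|\Pi_-r(S)s\|^2=o_p(\theta_k^2).\tag{20}$$

*Step 2: the bias.* On $[0,\hat\theta/(2k)]$ we have $r\ge\frac12$. By equation (13), the projection of $\beta$ on this part of the spectrum has norm at most $2(\varrho+k\zeta)$. So, for any deterministic $\theta=o(\theta_k)$, the variable $\theta\beta^{\rm T}h(S)\beta\in[0,1]$ tends to 0 in probability. By convexity of the matrix inverse, its mean is at least $b(\theta)$. Therefore $b(\theta)\to0$ for every $\theta=o(\theta_k)$. Inequality (15) now implies that $\theta_k=O(\sigma^2)$.

*Step 3: the degrees of freedom.* In this step $\theta=\theta_k$, and we prove that $d(\theta)\to0$. Put $\Gamma=\Lambda h(\Lambda)$ and $G_\Gamma=Z\Gamma Z^{\rm T}/n$, so that $G\succeq\theta G_\Gamma$ and ${\rm tr}\,\Gamma=nd(\theta)$.

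Since $\mathcal K_k$ lies in the range of $S$, the matrix $G$ has an eigenvalue that is at most $\hat\theta=O_p(\theta)$. By (F3), this forces $d(\theta)=O(1)$. Applying (F3) again gives a constant $C_1$ such that, with probability tending to 1, $\|G_\Gamma\|\le C_1$. Equivalently, $S\preceq C_1(\Sigma+\theta)$.

We first show that the large eigenvalues of $G$ cannot cluster, by the resolvent argument of Erdős *et al.* (2009). Fix $\eta\in(0,\frac12)$. For $t\ge4C_1\theta$, let $N=N(t)$ count the eigenvalues of $G$ in the window $[(1-\eta)t,(1+\eta)t]$. Let $X_i^{\rm T}$ be the $i$th row of $X$, put $S_i=S-X_iX_i^{\rm T}/n$ and let $\Pi_i$ be the spectral projection of $S_i$ on the window. Its rank is at least $N-1$, by interlacing. Every unit vector $y$ in its range satisfies $t/2\le y^{\rm T}Sy\le C_1(y^{\rm T}\Sigma y+\theta)$, and so $y^{\rm T}\Sigma y\ge t/(4C_1)$.

Each $S_i$ is independent of $X_i$ and has at most $n^2$ spectral projections on intervals in $(0,\infty)$. Also $P(\chi^2_m\le m/2)\le{\rm e}^{-m/16}$. A union bound shows that, with probability tending to 1,

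$$\|\Pi_iX_i\|^2\ge tN/(16C_1)$$

for all $i$ and all $t\ge4C_1\theta$ with $N\ge\eta n+1$. For $z=t(1+{\rm i}\eta)$, the Schur complement formula gives

$$\{(G-z)^{-1}\}_{ii}=-z^{-1}\{1+X_i^{\rm T}(S_i-z)^{-1}X_i/n\}^{-1}.$$

Since ${\rm Im}(\lambda-z)^{-1}\ge1/(2\eta t)$ for $\lambda$ in the window,

$$\frac N{2\eta t}\le{\rm Im}\,{\rm tr}(G-z)^{-1}\le\sum_i\frac{2\eta n}{\|\Pi_iX_i\|^2}\le\frac{32C_1\eta n^2}{tN}.$$

Hence, with probability tending to 1, $N(t)\le C_2\eta n$ for all $t\ge4C_1\theta$, where $C_2$ does not depend on $\eta$.

Now count the eigenvalues of $G$ that exceed $\tau=\max(\hat\theta,6C_1\theta)$. At most $kC_2\eta n$ of them lie in the windows around the roots of $r$. Given $X$, the masses that $\nu$ assigns to the $n$ eigenvectors are independent, and each is below $\eta^2\sigma^2/n$ with probability at most $\eta$. So, with probability tending to 1, at most $2\eta n$ masses are that small.

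Each remaining eigenvalue above $\tau$ contributes at least $\eta^{2k+2}\sigma^2/n$ to $\int_+r^2{\rm d}\nu$. This integral is $o_p(\sigma^2)$ by expression (20) and step 2. As $\eta$ is arbitrary, only $o_p(n)$ eigenvalues exceed $\tau$. Therefore

$${\rm tr}\{Gh(G)\}/n\le o_p(1)+(\tau+\theta)\hat v(\theta)/\sigma^2=o_p(1).$$

When $\|G_\Gamma\|\le C_1$, the left-hand side is at least ${\rm tr}(G_\Gamma)/\{n(1+C_1)\}$. Since ${\rm tr}(G_\Gamma)/n=\{1+o_p(1)\}d(\theta)$, we conclude that $d(\theta_k)\to0$. Lemma 2 and step 1 then give $v(\theta_k)\to0$.

*Step 4: conclusion.* Take $\theta=\delta_n\theta_k$ with $\delta_n\to0$. Step 2 gives $b(\theta)\to0$. Also $v(\theta)+d(\theta)\le\delta_n^{-2}\{v(\theta_k)+d(\theta_k)\}$. By expressions (14) and (20), $\hat A_k(\theta)/\theta\le\delta_n^{-2}o_p(1)$, where the $o_p(1)$-term does not depend on $\delta_n$. All these bounds vanish if $\delta_n\to0$ sufficiently slowly. Lemma 3 then gives $A_k(\theta)=o(\theta)$, so $\Delta_k\le\Psi_k(\theta)\to0$. ∎

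### A.2. Proof of theorem 2

Statements (b) and (c) are equivalent by theorem 1 and a union bound over $j\le k$. Statement (b) implies (a) because $A_k\le A_j$.

Assume (a), and choose $\theta$ with $\Psi_k(\theta)\to0$. It suffices to find a consistent $\hat\beta_j$ along any subsequence on which all the ratios $\theta_j/\theta$ converge in $[0,\infty]$. If no limit is 0, lemmas 3 and 4 show that $\hat\beta_k$ is consistent. Otherwise let $j$ be the first index with $\theta_j=o(\theta)$.

Let $r_j$ be the residual polynomial of $\hat\beta_j$, and put $r=r_j/(1-t/\hat\theta_j)$. For $j\ge2$ its roots are at least $\hat\theta_{j-1}$, by interlacing, and $\theta=O(\theta_{j-1})$. For $j=1$ we have $r=1$. In both cases $r=O_p(1)$ on $[0,\theta]$.

Equation (12) gives $\int r^2t(t-\hat\theta_j)\,{\rm d}\nu=0$. Use the threshold $\theta$. With probability tending to 1 we have $\hat\theta_j\le\theta/2$, and then, by bound (16),

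$$\frac{\theta^2}2\int_+r^2{\rm d}\nu\le\theta\int_-tr^2{\rm d}\nu=o_p(\theta^3).$$

If $j=1$, equation (13) with $q=0$ would give $\|\beta\|=o_p(1)$, which is false. So $j\ge2$. Expression (14) gives $\hat A_{j-1}(\theta)=o_p(\theta)$, and lemma 4 shows that $\hat\beta_{j-1}$ is consistent. ∎

### A.3. Proof of theorem 3

Rescale $X$ and $Y$ so that $\lambda_1=1$. Then $c\sigma^2\le\beta_1^2\le1\le\beta^{\rm T}\Sigma\beta\le C_0\sigma^2$, so $w_0,\ldots,w_K\asymp1$. The other weights are 0. Put

$$r(t)=\prod_{j=1}^K(1-t/\lambda_j),\qquad\omega(t)=\prod_{j=1}^K(1+t/\lambda_j).$$

*Necessity.* Suppose that $\Psi_j(\theta)\to0$ along a subsequence, for some $j\le K$. We show that $j=K$ and $p_{\rm eff}=o(n)$ along it.

From $b(\theta)\to0$ we obtain $\theta\to0$, and then $v(\theta)\to0$ gives $\sum_{\lambda_i<1}\lambda_i=o(n)$. As $\omega(t)^2-1\le4^Kt$ on $[0,1]$, these eigenvalues contribute $o(n)$ to $p_{\rm eff}$.

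Let $\varphi=\theta h-P$ attain $A_j(\theta)$. The singletons in equation (2) give $P(0)\to1$ and $P(\lambda_l)\to0$ for $1\le l\le K$. By the separation in condition 1, the Lagrange basis polynomials for the nodes $0,\lambda_1,\ldots,\lambda_K$ are $O\{\omega(|z|)\}$ on $\mathbb C$. Hence $P(z)-r(z)=o\{\omega(|z|)\}$ uniformly. Letting $z\to\infty$ shows that $j=K$. Also $\varphi(z)+r(z)=o\{\omega(|z|)\}$ uniformly for ${\rm Re}\,z\ge\frac12$.

Fix a small $c'>0$, depending only on $c$, and take $i>K$ with $\lambda_i\ge1$. Suppose first that $|\lambda_i-\lambda_l|\ge c'\lambda_l$ for all $1\le l\le K$. Then $|r(\lambda_i)|\asymp\omega(\lambda_i)$, and the set $\{0,i\}$ contributes

$$\sigma^2\{\varphi(\lambda_i)-\varphi(0)\}^2/n\asymp\omega(\lambda_i)^2/n$$

to $Q(\varphi)$. Otherwise take $I=\{l,i\}$ with $|\lambda_i-\lambda_l|<c'\lambda_l$. Then $\lambda_i|r[I]|\asymp\omega(\lambda_i)$. Cauchy's formula on $|z-\lambda_l|=\lambda_l/2$ gives $\lambda_i(\varphi+r)[I]=o\{\omega(\lambda_i)\}$. So this set again contributes a term of order $\omega(\lambda_i)^2/n$. These estimates are uniform in $i$. As $Q(\varphi)\to0$, we conclude that $p_{\rm eff}=o(n)$.

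*Sufficiency.* Suppose that $p_{\rm eff}=o(n)$, and fix $\theta\in(0,1)$. Then $b(\theta)\le\theta$. Also $v(\theta)+d(\theta)\to0$, because $\sum_{i>K}\lambda_i\le p_{\rm eff}$.

Let $\varphi=trh$, which vanishes at $\lambda_0,\ldots,\lambda_K$. The only sets that contribute to $Q(\varphi)$ are $I=J\cup H$ with non-empty $J\subset\{0,\ldots,K\}$ and non-empty $H\subset\{K+1,\ldots,p\}$. For $i\in J$,

$$\lambda_{J\setminus i}\,\varphi[I]=\psi[H],\qquad\psi(t)=\lambda_{J\setminus i}\,\varphi(t)\Big/\prod_{j\in J}(t-\lambda_j).$$

Unless it is 0, the function $\psi$ is $\pm h$ times a product of factors $1-t/\lambda_j$ or $t/\lambda_j$, with at most one factor for each $j=1,\ldots,K$.

Let $\mu_1\le\cdots\le\mu_m$ be the eigenvalues indexed by $H$. Let $T$ be lower bidiagonal, with $T_{ll}=\mu_l$ and $T_{l,l-1}=\mu_l+\theta$. Opitz's formula (de Boor, 2005) states that $\psi(T)_{m1}=\psi[H]\prod_{l\ge2}T_{l,l-1}$. The first column of $h(T)$ has entries $\pm1/(\mu_1+\theta)$. The linear factor for $j$, evaluated at $T$, has maximum absolute row sum at most $2(1+\mu_m/\lambda_j)$. Hence

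$$|\psi[H]|\le2^K\prod_{l\in H}\omega(\lambda_l)h(\lambda_l).$$

Since $\omega^2\ge1+t$, we have $(t\omega h)^2\le(\omega^2-1)/\theta$. Summing over $J$ and $H$ and using expression (14) gives

$$A_K(\theta)\le Q(\varphi)\le C[\exp\{p_{\rm eff}/(\theta n)\}-1]\to0.$$

As $\theta$ is arbitrary, $\Delta_K^*\to0$, and so $\min_{j\le K}\Delta_j\to0$ by theorem 2. The necessity argument shows that $\liminf\Delta_j>0$ for $j<K$. Hence $\Delta_K\to0$. ∎

### A.4. Proofs of the corollaries

In both corollaries, $\Psi_k(\theta)\to0$ forces $\theta\to0$, by inequality (15). If $\varphi=\theta h-P$ attains $A_k(\theta)$, the singletons in equation (2) then give

$$P(0)\to1,\qquad\sum_{i\ge1}w_iP(\lambda_i)^2\to0.\tag{21}$$

Also $d(\theta)\to0$ gives $p/n\to0$.

Conversely, suppose that $p/n\to0$. By (F2), $S\succeq\Sigma/2$ with probability tending to 1, so $\theta_k$ is bounded away from 0 by lemma 3. For small fixed $\theta$ we have $b(\theta)=O(\theta)$ and $v(\theta)+d(\theta)\to0$. By expression (14), consistency follows once we find $r$, of degree at most $k$, with $r(0)=1$ and positive roots, such that $Q(trh)\to0$.

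*Corollary 1.* Necessity follows from expression (21), with $r=P/P(0)$.

For sufficiency, let the eigenvalues lie in $[c,C]$, and write a minimizing $r$ as $\prod_{j\le k}(1-z_jt)$. Projecting each $z_j\in\mathbb C$ on $[1/C,1/c]$ does not increase $|r|$ on $[c,C]$, so we may assume that the roots lie in $[c,C]$. The singletons contribute $O\{\|r(\Sigma)\beta\|^2\}$ to $Q(trh)$. Cauchy's formula gives $|(trh)[I]|\le C_\theta^{|I|}$. The other sets therefore contribute $O\{(1+C_\theta'/n)^p-1\}$, which tends to 0. ∎

*Corollary 2.* Let $H$ denote a non-empty set of indices with eigenvalue $L$.

For sufficiency, note that the condition implies $m/n\to0$, and take $r=(1-t)(1-t/L)^{k-1}$. The contributing sets are $J\cup H$ with $\emptyset\ne J\subset\{0,1\}$. For these, $(trh)[J\cup H]=\psi[H]$, where $\psi=trh/\prod_{j\in J}(t-\lambda_j)$. The function $\psi$ has a zero of order $k-1$ at $L$ and is bounded by 2 on $|z-L|=L/2$. So $\psi[H]=0$ for $|H|<k$, and $|\psi[H]|\le2(2/L)^{|H|-1}$ in general. Thus

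$$Q(trh)\le CL^2\sum_{l\ge k}(4m/n)^l\to0.$$

For necessity, put $q=\{P-P(0)\}/t$, which has degree less than $k$. Expression (21) gives $q(1)\to-1$. By Taylor's formula at $L$, for large $n$ there is an $l\le k$ such that $L^l|q[H]|\ge L/(2k)$ whenever $|H|=l$. Now $\varphi[\{0\}\cup H]=-h[H]-q[H]$ and $L^l|h[H]|\le1$. There are at least $(m/k)^l$ such sets, and $m/n\to0$, so

$$Q(\varphi)\ge\Big(\frac m{kn}\Big)^k\Big(\frac L{2k}-1\Big)_+^2.$$

Since $Q(\varphi)\to0$ and $m/n\to0$, it follows that $L^2(m/n)^k\to0$. ∎
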